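# A SHORT PROOF OF THE CONTRACTION THEOREM FOR GENERALIZED STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M$ be a positive definite matrix, not necessarily symmetric. Hammond and Magnanti proved that generalized steepest descent for $Mx=b$ contracts from every starting point, in the norm defined by the symmetric part of $M$, exactly when $M^2$ is positive definite. We obtain both directions of this theorem, and its exact contraction constant, from a one-line identity. The identity comes from an orthogonality argument that is familiar for symmetric matrices. We then deduce their local theorem for uniformly monotone nonlinear maps by passing to a limit, with no remainder estimates. This deduction needs only continuity along lines and one Gateaux derivative at the solution, and it identifies the limiting worst-case contraction constant.

KEYWORDS: steepest descent, asymmetric systems, Galerkin orthogonality, monotone maps.

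## 1. INTRODUCTION

Steepest descent has been used to solve equations since Cauchy [1847]. When $f$ is the gradient of a convex function, the method seeks a solution of

$$f(x^*)=0 \tag{1}$$

by minimizing that function along successive rays. Each line search stops where $f$ is orthogonal to the ray. This stopping rule makes sense even if $f$ is not a gradient, but there is then no objective function whose decrease is automatic.

Hammond and Magnanti [1985] determined when the resulting method contracts for an affine map $f(x)=Mx-b$ with $M$ positive definite. Their main result, Theorem 1 of their paper, says that it does so exactly when $M^2$ is also positive definite. Their Theorem 3 is a local version for nonlinear maps, which they prove by repeating the affine computation with error terms.

Can the condition on $M^2$ be read directly from the stopping rule? Can the nonlinear theorem be deduced from the affine one without a second computation? This paper answers both questions affirmatively. Section 2 recalls the method and the earlier work on which we draw. Section 3 proves the main theorem. Section 4 deduces the local theorem for uniformly monotone maps. The proofs use only elementary linear algebra and analysis, and assume no result from the original paper.

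We end this section by fixing notation. A real $n\times n$ matrix $M$ is *positive definite* if $y^TMy>0$ for all $y\ne0$; symmetry is not required. Its symmetric part is $\hat M:=\frac12(M+M^T)$. We write $|y|$ for the Euclidean norm and, when $M$ is positive definite,

$$\|y\|:=(y^T\hat My)^{1/2}=(y^TMy)^{1/2}$$

for the $\hat M$ norm. A map $f:R^n\to R^n$ is *uniformly monotone* with modulus $\alpha>0$ if

$$(x-z)^T(f(x)-f(z))\ge\alpha|x-z|^2\quad\text{for all }x,z,$$

and *monotone* if this holds with $\alpha=0$. It has *Gateaux derivative* $M$ at $x^*$ if $[f(x^*+tv)-f(x^*)]/t\to Mv$ as $t\to0$, for each fixed $v$.

## 2. BACKGROUND AND MOTIVATION

We write $x$ for the current iterate and $\bar x$ for its successor.

**Generalized Steepest Descent Algorithm** (Hammond and Magnanti [1985])

Step 0: Choose a starting point $x\in R^n$.

Step 1: *Direction.* Stop if $f(x)=0$. Otherwise form the ray $\{x-tf(x):t\ge0\}$.

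Step 2: *Line Search.* Find a point $\bar x=x-\theta f(x)$ on the ray such that $(z-\bar x)^Tf(\bar x)\ge0$ for all $z$ on the ray. Replace $x$ by $\bar x$ and return to Step 1. □

Step 2 asks that $(\theta-t)f(x)^Tf(\bar x)\ge0$ for all $t\ge0$. This fails if $\theta=0$, and if $\theta>0$ the factor $\theta-t$ takes both signs. Hence Step 2 is equivalent to

$$\bar x=x-\theta f(x),\qquad\theta>0,\qquad f(x)^Tf(\bar x)=0. \tag{2}$$

The following example shows that positive definiteness of $M$ does not by itself give convergence.

**Example 1** (Hammond and Magnanti [1985])

Let $f(x)=(I+pJ)x$, where $J$ is a quarter turn of the plane. The matrix $M=I+pJ$ has $\hat M=I$ for every real $p$. Condition (2) gives $\theta=1$ and $\bar x=-pJx$, so every step multiplies the distance to the solution $x^*=0$ by $|p|$. Note that $y^TM^2y=(1-p^2)|y|^2$. □

The idea we use is classical. The new residual is orthogonal to the step, so it has the same inner product with the new error as with the old one. Saad [2003, Section 5.3.1] uses this substitution to analyze steepest descent for symmetric matrices. It is also the key step in the lemma of Céa [1964] on Galerkin approximation. Our observation is that, for an asymmetric matrix, it yields the Hammond–Magnanti criterion at once.

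Related work includes the thesis of Hammond [1984] and the study by Magnanti and Perakis [1997] of averaged versions of the method. Hough [2026] has proved the conjecture on fictitious play that appears in the original paper, a question separate from ours. We know of no earlier proof of the asymmetric theorem along the lines below. Our detailed comparisons, and our references to theorem numbers, are to the 1985 text.

## 3. THE CONTRACTION THEOREM FOR AFFINE MAPS

Throughout this section $f(x)=Mx-b$, where $M$ is positive definite, and $x^*=M^{-1}b$.

### 3.1 Convergence of the Method

The contraction constant of the method is

$$r(M):=\sup_{x\ne x^*}\frac{\|\bar x-x^*\|}{\|x-x^*\|}.$$

The method is *guaranteed to contract* if $r(M)<1$. In that case the iterates $x^k$ satisfy $\|x^k-x^*\|\le r(M)^k\|x^0-x^*\|$ and converge to $x^*$ from every starting point.

**Theorem 1** (Hammond and Magnanti [1985])

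*Let $M$ be positive definite and let $f(x)=Mx-b$. Then $r(M)<1$ if and only if $M^2$ is positive definite. In either case the supremum defining $r(M)$ is attained, and*

$$r(M)=\left[1-\min_{y\ne0}\frac{(My)^T(My)}{y^TMy}\cdot\frac{y^TM^2y}{(My)^TM(My)}\right]^{1/2}. \tag{3}$$

**Proof**

Let $y=x-x^*\ne0$ and $\bar y=\bar x-x^*=y-\theta My$. The orthogonality condition in (2) reads $(My)^TM\bar y=0$, and its unique solution is

$$\theta=\theta(y):=\frac{(My)^T(My)}{(My)^TM(My)}>0 .$$

The same condition lets us replace the left factor of $\bar y^TM\bar y$ by $y$:

$$\|\bar y\|^2=\bar y^TM\bar y=y^TM\bar y=\|y\|^2-\theta(y)\,y^TM^2y. \tag{4}$$

Since $\theta(y)$ is continuous and unchanged by scaling $y$,

$$r(M)^2=1-\min_{\|y\|=1}\theta(y)\,y^TM^2y, \tag{5}$$

where the minimum is attained by compactness. This is (3). Because $\theta(y)>0$, the minimum is positive if and only if $M^2$ is positive definite. □

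In particular, if $M^2$ is not positive definite, then from some starting point the first step fails to reduce the error at all. The eigenvalue bound of Hammond and Magnanti also follows directly from (5).

**Corollary**

*If $M$ and $M^2$ are positive definite, then*

$$r(M)\le\left[1-\frac{\lambda_{\min}(\hat M^{-1}\widehat{M^2})}{\lambda_{\max}(\hat M)}\right]^{1/2},$$

*where $\lambda_{\min}$ and $\lambda_{\max}$ denote least and greatest eigenvalues.*

**Proof**

The number $1/\theta(y)$ is a Rayleigh quotient of $\hat M$, so $\theta(y)\ge1/\lambda_{\max}(\hat M)$. The minimum of $y^T\widehat{M^2}y$ subject to $y^T\hat My=1$ is $\lambda_{\min}(\hat M^{-1}\widehat{M^2})>0$. Insert these two bounds in (5). □

### 3.2 Discussion of the Proof

The original proof expands $\|\bar y\|^2$ into four terms, substitutes the formula for the steplength, and simplifies to an expression equivalent to (4). For sufficiency it then splits the relative decrease into three Rayleigh quotients and bounds each by an eigenvalue. It treats necessity separately.

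In the proof above there is no quadratic in $\theta$ to expand and nothing to cancel. The derivation of (4) does not use the value of the steplength, and both implications are read from one minimum. Eigenvalues enter only in the corollary.

The argument also explains why the square of $M$ appears. Take any direction $d\ne0$, and let $\bar y=y-\theta d$ with $\theta\in R$ chosen so that $d^TM\bar y=0$. Again $\bar y^TM\bar y=y^TM\bar y$, and therefore

$$\|y\|^2-\|\bar y\|^2=\theta\,y^TMd=\frac{(d^TMy)(d^TM^Ty)}{d^TMd}. \tag{6}$$

Thus the line search reduces the error exactly when the residual $My$ and the transposed residual $M^Ty$ have nonzero components of the same sign along $d$. For $d=My$, this says that $y^TM^2y>0$. For $d=AMy$ with $A$ symmetric positive definite, (6) is the one-step formula that Hammond and Magnanti use for scaled directions in their Section 6.

## 4. THE LOCAL CONTRACTION THEOREM FOR NONLINEAR MAPS

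Condition (2) is preserved under magnification about $x^*$ and under passage to a limit. Consequently, a limit of magnified nonlinear steps is an affine step, and Theorem 1 applies to it.

The next result contains Theorem 3 of Hammond and Magnanti. They assume that $f$ is twice Gateaux-differentiable everywhere, which implies both of the smoothness hypotheses below.

**Theorem 2**

*Let $f:R^n\to R^n$ be uniformly monotone and continuous along every line. Suppose that $f(x^*)=0$ and that $f$ has Gateaux derivative $M$ at $x^*$. Then $M$ is positive definite, every $x\ne x^*$ has a unique successor $\bar x$, and*

$$\limsup_{x\to x^*}\frac{\|\bar x-x^*\|}{\|x-x^*\|}=r(M), \tag{7}$$

*where $r(M)$ is given by (3).*

*In particular, suppose that $M^2$ is positive definite, and fix $\rho$ with $r(M)<\rho<1$. Then from every starting point sufficiently near $x^*$, the iterates contract to $x^*$ in $\hat M$ norm with constant $\rho$.*

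**Proof**

Let $\alpha$ be the modulus of monotonicity. For $t>0$ we have $v^Tf(x^*+tv)/t\ge\alpha|v|^2$. Hence $x^*$ is the only zero of $f$ and, letting $t\to0$, $M$ is positive definite.

For $x\ne x^*$, the function $\phi(t):=f(x)^Tf(x-tf(x))$ is continuous and $\phi(0)>0$. Uniform monotonicity gives

$$\phi(s)-\phi(t)\ge\alpha(t-s)\phi(0)\quad\text{for }s<t.$$

So $\phi$ is strictly decreasing and $\phi(1/\alpha)\le0$. Thus (2) has a unique solution $\theta$, and $0<\theta\le1/\alpha$.

We use differentiability in the following form:

$$f(x^*+t_ju_j)/t_j\to Mu\quad\text{whenever }t_j\to0^+\text{ and }u_j\to u. \tag{8}$$

This is immediate for a Fréchet derivative. Lemma 1, which follows this proof, establishes it for a Gateaux derivative.

Consider any points $x_j=x^*+t_ju_j$ with $\|u_j\|=1$ and $t_j\to0^+$, and let $\theta_j$ be their steplengths. Passing to a subsequence, assume that $u_j\to u$ and $\theta_j\to\theta$. By (8), $f(x_j)/t_j\to Mu$, and so

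$$\bar u_j:=(\bar x_j-x^*)/t_j=u_j-\theta_jf(x_j)/t_j\ \longrightarrow\ \bar u:=u-\theta Mu .$$

By (8) again, $f(\bar x_j)/t_j\to M\bar u$. Dividing $f(x_j)^Tf(\bar x_j)=0$ by $t_j^2$ and taking the limit gives $(Mu)^TM\bar u=0$. Therefore $\bar u$ is the successor of $u$ for the linear map $y\mapsto My$, and

$$\frac{\|\bar x_j-x^*\|}{\|x_j-x^*\|}=\|\bar u_j\|\ \longrightarrow\ \|\bar u\|\le r(M).$$

Choosing the $x_j$ to realize the upper limit in (7) shows that this limit is at most $r(M)$. Choosing every $u_j$ equal to a fixed minimizer in (5) gives $\|\bar u\|=r(M)$. This proves (7).

If $M^2$ is positive definite, then $r(M)<1$ by Theorem 1. Given $\rho\in(r(M),1)$, (7) provides an $\varepsilon>0$ such that $\|\bar x-x^*\|\le\rho\|x-x^*\|$ whenever $0<\|x-x^*\|<\varepsilon$. The successor lies in the same ball, so the inequality holds at every later step. □

It remains to justify (8) when the derivative exists only in the Gateaux sense. We claim no novelty for this fact. Its proof uses a test-point argument that is standard for monotone maps (compare Minty [1962] and Kato [1964]).

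**Lemma 1**

*If $f:R^n\to R^n$ is monotone, $f(x^*)=0$, and $f$ has Gateaux derivative $M$ at $x^*$, then (8) holds.*

**Proof**

The maps $f_j(v):=f(x^*+t_jv)/t_j$ are monotone, and $f_j(v)\to Mv$ for each fixed $v$. Suppose that $w_j:=f_j(u_j)-Mu$ does not tend to zero. Along a subsequence, $|w_j|\ge\delta>0$ and $w_j/|w_j|\to w$, where $|w|=1$. Fix $s>0$ and let $v=u+sw$. By monotonicity,

$$(v-u_j)^T\frac{w_j}{|w_j|}\ \le\ \frac{(v-u_j)^T(f_j(v)-Mu)}{|w_j|}\ \le\ \frac{|v-u_j|\,|f_j(v)-Mu|}{\delta}.$$

In the limit, $s\le s^2|Mw|/\delta$, which is false for small $s$. □

## 5. CONCLUSION

For a positive definite matrix $M$, the orthogonality imposed by the line search shows that each step changes the squared $\hat M$ norm of the error $y$ by exactly $-\theta\,y^TM^2y$. The criterion of Hammond and Magnanti, its necessity, and the exact contraction constant all follow from this identity.

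For uniformly monotone nonlinear maps, the same orthogonality survives magnification about the solution. This fact replaces the second-derivative bounds and the estimates of perturbed quotients in the original proof. Under the hypotheses of Theorem 2, it also shows that the limiting worst-case constant near the solution is exactly that of the linearized problem.
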